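# Tight Conditional Lower Bounds for *A priori* TSP in the Scenario Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *a priori* traveling salesman problem (TSP) in the scenario model asks for one tour on $n$ points of a metric space whose restriction to a random scenario, drawn from an explicit list, is short in expectation. A randomized $O(\log n)$-approximation is known, and van Ee, van Iersel, Janssen and Sitters conjectured that no $o(\log n)$-approximation exists. We prove this conjecture, assuming that NP has no randomized quasi-polynomial-time algorithms. The $\Omega(\log n)$ bound already holds for scenarios of polylogarithmic size. We also show that, under the Unique Games Conjecture, the approximation threshold for scenarios of size at most $s$ is exactly $\lfloor s^2/4\rfloor/(s-1)$, for every fixed $s\ge4$. For size four, this is $4/3$.

**Keywords:** Traveling salesman problem · A priori optimization · Hardness of approximation · Optimization under scenarios

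## 1 Introduction

In *a priori* routing, the order in which clients are served is fixed before we learn which of them need service. Absent clients are skipped. We study how well such an order can be computed when the distribution of the set of clients is written out in the input.

An instance of *a priori* TSP in the scenario model consists of a metric $d$ on a set $V$ of $n$ vertices, and scenarios $S_1,\dots,S_m\subseteq V$ with probabilities summing to one. A tour on $V$ induces a tour on each scenario by shortcutting. The value of the tour is the expected length of the induced tour, and OPT denotes the minimum value. The problem was studied by van Ee, van Iersel, Janssen and Sitters [1], who describe an application in photolithography.

If vertices are active independently, constant-factor approximations exist [2, 3]. For arbitrary distributions, Schalekamp and Shmoys [4] gave a randomized $O(\log n)$-approximation that ignores the distribution. Gorodezky et al. [5] and Bhalgat et al. [6] proved logarithmic lower bounds for universal tours, and [5] also gives one for deterministic algorithms with sampling access. These bounds do not apply to an algorithm that reads all scenarios and is compared with OPT.

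For the scenario model, the published inapproximability factors that we know of are constants. For scenarios of size four, [1] excludes a factor $1.0117$ unless P = NP, and a factor $1.0242$ under the Unique Games Conjecture (UGC) [7]. Under UGC, its conference version also excludes factors below $10/9$, $7/6$ and $71/60$ for sizes 6, 8 and 10. That paper ends with the conjecture that the general problem has no $o(\log n)$-approximation.

We prove that, for every $\gamma>0$, there is a $c>0$ such that a $c\log n$-approximation implies $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{O(\log^{1+\gamma}N)})$, where $N$ is the input length. Unless NP has such algorithms, reading the scenarios therefore improves the worst-case guarantee of [4] by at most a constant factor. Under UGC, we also determine the threshold for every fixed scenario size. For sizes 4, 6, 8 and 10, it is $4/3$, $9/5$, $16/7$ and $25/9$. A recent preprint [8] gives a proof of UGC, with which these thresholds need only P ≠ NP. Our logarithmic bound uses neither UGC nor [8].

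Several ideas come from earlier work. Random walks on expanders are the source of the lower bounds in [5, 6]. Vector labels that are determined up to a one-dimensional subspace are central to the work on 2-to-2 games [9, 10]. We place an independent constraint on each of many planes and analyze one plane with the others frozen. This follows the use of pairs of positions in the Vertex Cover reduction of [11], and is related to Chan's direct sums [12]. We need no theorem from [9–12].

Section 2 turns a system of linear equations into a set system on which short lists of colors are hard to find. Section 3 embeds this set system in a metric and proves the logarithmic bound. Small scenarios are treated in Sect. 4, and a consequence for spanning trees in Sect. 5. All logarithms have base 2.

## 2 Linear Equations and Lists

A *system* is a list $\mathcal E$ of equations $z_1(e)+z_2(e)+z_3(e)=b(e)$ over $\mathbb F_2$, each on three distinct variables from a set $Z$. Given $\varepsilon>0$, it is a *yes-system* if some assignment satisfies at least a fraction $1-\varepsilon$ of the equations. It is a *no-system* if every assignment satisfies at most a fraction $1/2+\varepsilon$. We use the following strengthening of Håstad's theorem [13], due to Harsha, Khot, Lee and Thiruvenkatachari and stated here as a reduction.

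**Theorem 1 ([14]).** *For every constant $C$, there is a randomized polynomial-time reduction from 3SAT formulas of size $N$ to systems with the following property for $\varepsilon=(\log N)^{-C}$. With probability at least $2/3$, a satisfiable formula gives a yes-system and an unsatisfiable formula gives a no-system.*

We list every equation with all six orderings of its variables. This does not change the fraction satisfied by any assignment.

**Lemma 1.** *In a no-system, all functions $f_1,f_2,f_3:Z\to[-1,1]$ satisfy*
$$\Big|\mathbb E_e\Big[(-1)^{b(e)}\prod_{i=1}^3 f_i(z_i(e))\Big]\Big|\le 9\varepsilon .$$

*Proof.* The expectation is a symmetric trilinear form $T(f_1,f_2,f_3)$. Put $T_0(f)=T(f,f,f)$. We have $T_0(f)\le2\varepsilon$ on $\{-1,1\}^Z$. Since $T_0$ is odd and multilinear in the entries of $f$, we get $|T_0|\le2\varepsilon$ on $[-1,1]^Z$. In the identity
$$48\,T(f_1,f_2,f_3)=\sum_{\sigma\in\{-1,1\}^3}\sigma_1\sigma_2\sigma_3\,T_0(\sigma_1f_1+\sigma_2f_2+\sigma_3f_3),$$
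each of the eight terms has absolute value at most $27\cdot2\varepsilon$. □

We now build the set system. Take positive integers $K,h$ with $2^h\ge4K$. Let $\Gamma=W_1\oplus\dots\oplus W_K$, where each $W_j$ is a copy of $\mathbb F_2^h$, and put
$$q=2^K,\qquad B=2^{(h-1)K}.$$
A *plane* is a two-dimensional subspace of one of the $W_j$. The number of planes is $r\le K4^h$. Number the nonzero vectors of each plane $P$ as $u_{P,1},u_{P,2},u_{P,3}$, and note that they sum to zero.

An *item* is a pair $x=(\mathbf e,g)$, where $\mathbf e=(e_P)_P$ assigns an equation to every plane and $g\in\Gamma$. Let $X$ be the set of items. For $u\in\Gamma$, write $x+u=(\mathbf e,g+u)$.

A *direction* is a vector $v=v_1+\dots+v_K$ whose components $v_j\in W_j$ are all nonzero. Let $H_v$ be the span of its components. This subspace has $q$ elements and $B$ cosets. We say that $v$ *hits $P$ at index $i$* if $u_{P,i}$ is a component of $v$.

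The *$v$-record* of $\mathbf e$ has one entry for each plane $P$. The entry is the variable $z_i(e_P)$ if $v$ hits $P$ at index $i$, and the whole equation $e_P$ if $v$ does not hit $P$. Further, let
$$\beta_v(\mathbf e)=\sum_{P\text{ hit by }v\text{ at index }3}b(e_P)\,u_{P,1}.$$
The *strand* $A_v(x)$ consists of all items that have the same $v$-record as $x$ and the same coset $g+\beta_v(\mathbf e)+H_v$. Strands of different directions are regarded as different. A *bundle* consists of the $B$ strands with a given direction and record. The strands of a bundle are disjoint and have equal size.

A *random bundle* is the bundle of $A_v(x)$ for independent uniform $v$ and $x$. If we take a random bundle, a uniform strand in it and a uniform item in that strand, then the direction and the item are again independent and uniform.

**Lemma 2.** *For a yes-system, there is a coloring of $X$ and a set of* clean *items, containing at least a fraction $1-r\varepsilon$ of $X$, with two properties. The clean items of a strand have at most $q$ colors. Clean items in different strands of one bundle have different colors.*

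*Proof.* Let the assignment $a$ satisfy a fraction at least $1-\varepsilon$ of the equations. Call an item clean if $a$ satisfies all its $r$ equations. Give $(\mathbf e,g)$ the color
$$\chi(\mathbf e,g)=g+\sum_P\big(a(z_1(e_P))\,u_{P,2}+a(z_2(e_P))\,u_{P,1}\big).$$
Fix a bundle with direction $v$, and consider the term of $P$ modulo $H_v$ for a clean item. If $P$ is not hit, the record determines this term. If $P$ is hit at index 1, 2 or 3, the term is congruent to
$$a(z_1(e_P))u_{P,2},\qquad a(z_2(e_P))u_{P,1},\qquad \big(a(z_3(e_P))+b(e_P)\big)u_{P,1},$$
respectively. Hence $\chi(\mathbf e,g)\equiv g+\beta_v(\mathbf e)+\zeta \pmod{H_v}$, where $\zeta$ depends only on the bundle. The clean items of each strand thus take their colors in one coset of $H_v$, and different strands use different cosets. □

For no-systems, we compare three strands through the same item. A *triple* is a sequence $(v,v',v'')$ of directions with sum zero. The next lemma says that shifting the first strand by $v'$ is almost undetectable.

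**Lemma 3.** *Consider a no-system, a triple $(v,v',v'')$, and functions $F,F',F''$ from strands to $[-1,1]$. For $u\in\Gamma$, let*
$$R(u)=\mathbb E_x\big[F(A_v(x+u))\,F'(A_{v'}(x))\,F''(A_{v''}(x))\big].$$
*Then $|R(v')-R(0)|\le18K\varepsilon$.*

*Proof.* It suffices to show $|R(u+v'_j)-R(u)|\le18\varepsilon$ for all $u$ and $j$. Let $P=\{0,v_j,v'_j,v''_j\}$. The three directions hit this plane at three different indices. Write $g=g_0+w$, with $g_0\in\Gamma$ and $w\in P$ independent and uniform. Condition on $g_0$ and on all equations except $e=e_P$.

Let $\lambda_i$ be the linear functional on $P$ with kernel $\{0,u_{P,i}\}$, and put
$$\xi_1=\lambda_1(w),\qquad \xi_2=\lambda_2(w),\qquad \xi_3=\lambda_3(w)+b(e).$$
Given $e$, these bits are uniform subject to $\xi_1+\xi_2+\xi_3=b(e)$.

Consider the direction that hits $P$ at index $i$. Its record depends on $e$ only through $z_i(e)$. Its coset depends on $(e,w)$ only through $\xi_i$. For $i=3$, this holds because $\xi_3$ determines $w+b(e)u_{P,1}$ modulo $u_{P,3}$. The corresponding factor in $R(u)$ can therefore be written as
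$$\mu_i(z_i(e))+(-1)^{\xi_i}f_i(z_i(e)),\qquad\text{with }|f_i|\le1.$$
Given $e$, the bits are pairwise independent and uniform. So the conditional expectation of the product is
$$\mathbb E_e\Big[\prod_i\mu_i(z_i(e))\Big]+\mathbb E_e\Big[(-1)^{b(e)}\prod_i f_i(z_i(e))\Big].$$
Replacing $u$ by $u+v'_j$ flips the bit in the factor of $F$, since $v'_j\in P\setminus\{0,v_j\}$. The other two factors do not change. Thus only the sign of the second term changes, and Lemma 1 bounds the difference by $18\varepsilon$. □

We now show that three strands through a common item rarely share a symbol, whatever short lists they are given.

**Lemma 4.** *Consider a no-system. Suppose that every strand $A$ has lists of symbols $\Lambda(A)\subseteq\Lambda^+(A)$ with $|\Lambda^+(A)|\le Q$. Suppose also that, in every bundle, each symbol lies in $\Lambda(A)$ for at most $Q$ strands $A$. Then, for a uniform item $x$ and an independent uniform triple,*
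$$\Pr\big[\Lambda(A_v(x))\cap\Lambda^+(A_{v'}(x))\cap\Lambda^+(A_{v''}(x))\ne\emptyset\big]\le18K\varepsilon Q^3+2\sqrt{Q^3/B}.$$

*Proof.* Let $Y_0$ be the size of this intersection. Let $Y_1$ be its size when $A_v(x)$ is replaced by $A_v(x+v')$. Give every symbol $I$ two independent uniform signs $\omega_I,\omega'_I$, and put
$$F(A)=\sum_{I\in\Lambda(A)}\omega_I\omega'_I,\qquad F'(A)=\sum_{I\in\Lambda^+(A)}\omega_I,\qquad F''(A)=\sum_{I\in\Lambda^+(A)}\omega'_I .$$
These functions are bounded by $Q$ in absolute value. The average of $F(A)F'(A')F''(A'')$ over the signs is $|\Lambda(A)\cap\Lambda^+(A')\cap\Lambda^+(A'')|$. Applying Lemma 3 for each triple and each choice of signs gives
$$\mathbb E[Y_0]\le\mathbb E[Y_1]+18K\varepsilon Q^3 .$$

To bound $\mathbb E[Y_1]$, fix $x$. Let $\alpha_I$ be the probability that $I\in\Lambda^+(A_v(x))$ for a uniform direction $v$. Then $\sum_I\alpha_I\le Q$. We bound the probability that $I$ is counted in $Y_1$ in two ways.

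First, $(v',v'')$ is distributed as two independent uniform directions conditioned on differing in every component. That event has probability $(1-1/(2^h-1))^K\ge1/2$. Hence $I$ is counted with probability at most $2\alpha_I^2$.

Second, given $v$, the coset $v'+H_v$ is uniform on a set of $(2^{h-1}-1)^K\ge B/2$ cosets. So $A_v(x+v')$ is uniform on at least $B/2$ strands of one bundle. Hence $I$ is counted with probability at most $2Q/B$.

The geometric mean of the two bounds is $2\alpha_I\sqrt{Q/B}$. Summing over $I$ gives $\mathbb E[Y_1]\le2\sqrt{Q^3/B}$. The lemma follows from $\Pr[Y_0\ge1]\le\mathbb E[Y_0]$. □

## 3 General Scenarios

Fix $\gamma\in(0,1]$ and a formula of size $N$, which we assume to be large in terms of $\gamma$. Apply Theorem 1 with $\varepsilon=(\log N)^{-21}$, and use the construction of Sect. 2 with
$$K=\lceil30/\gamma\rceil,\qquad k=\lceil\log^{1+\gamma}N\rceil,\qquad h=1+\lceil(7\log k)/K\rceil .$$
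Then $q$ is a constant, $2^h\ge 4K$, and
$$k^7\le B\le qk^7,\qquad r\le16Kk^{14/K}=o(\log^\gamma N),\qquad \varepsilon\le k^{-10}.\tag{1}$$
In particular, $\log|X|=r\log|\mathcal E|+hK=o(k)$. This is the purpose of using $K$ summands in $\Gamma$: bundles are large, while there are few planes.

Let $M$ be a $\Delta$-regular multigraph on $\Delta^{2k}$ vertices whose random-walk matrix has all nontrivial eigenvalues at most $1/100$ in absolute value. Here $\Delta$ is an absolute constant. One can take a fixed power of the Margulis–Gabber–Galil graph, which is explicit and exists for every square number of vertices [15, Sect. 8].

The vertex set of our instance is
$$V=X\times\{1,\dots,k\}\times M .$$
It satisfies $k\le\log n\le3k\log\Delta$. For distinct vertices, define
$$d\big((x,t,p),(x',t',p')\big)=\max\{1,\min\{k,\operatorname{dist}_M(p,p')\}\}.$$
This is a metric.

A *random scenario* is generated as follows. Take a random bundle. Independently for each of its strands $A$, take a random walk $p_{A,1},\dots,p_{A,k}$ in $M$ with a uniform starting point. Also take independent uniform items $x_{A,1},\dots,x_{A,k}\in A$. The scenario consists of the $Bk$ distinct vertices
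$$y_{A,t}=(x_{A,t},t,p_{A,t}).$$
We first analyze this distribution, and then replace it by a short list of samples.

**Lemma 5.** *For a yes-system, some tour has expected length at most $3qBk$.*

*Proof.* Sort the vertices by the color of their item in Lemma 2, then by $t$, and break remaining ties arbitrarily. Suppose that all items of the scenario are clean. Then at most $qB$ colors occur. The vertices of each color come from one strand and are visited in the order of its walk. By the triangle inequality, this costs at most $k-1$. Moving to the next color costs at most $k$, so the total is at most $2qBk$.

Some item fails to be clean with probability at most $Bkr\varepsilon$, which is at most $1/k$ by (1). Every induced tour has length at most $Bk^2$. This case therefore adds at most $Bk$ to the expectation. □

**Lemma 6.** *For a no-system, every tour has expected length at least $Bk^2/5$.*

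*Proof.* Fix a tour and number the vertices $0,\dots,n-1$ along it. Let $L=\lceil\log n\rceil=O(k)$. We use the dyadic intervals of $\{0,\dots,2^L-1\}$, that is, the sets $\{a2^i,\dots,(a+1)2^i-1\}$ contained in it. Any two of them are nested or disjoint.

*Cells and lists.* For a strand $A$, let $\nu_A$ be the uniform distribution on $A\times\{1,\dots,k\}\times M$. Given a bundle, the weight of an interval $I$ is $\sum_A\nu_A(I)$, where the sum is over the strands of the bundle. The total weight is $B$, and a single vertex has weight at most 1.

The *cells* of the bundle are the maximal dyadic intervals of weight at most $L$. They partition the vertices. Each of the $L$ levels of non-singleton intervals contains at most $B/L$ intervals of weight more than $L$. Every cell, unless it is the whole range, is a half of such an interval. Hence there are at most $2B$ cells.

A cell $I$ of the bundle of $A$ is *heavy for $A$* if $\nu_A(I)\ge1/(100k)$, and *light for $A$* otherwise. Let $\Lambda(A)$ be the set of cells that are heavy for $A$. Let $\Lambda^+(A)$ be the set of dyadic intervals that contain such a cell. A strand has at most $100k$ heavy cells, and a cell is heavy for at most $100kL$ strands of its bundle. So Lemma 4 applies with $Q=100k(L+1)=O(k^2)$. By (1), its bound is $o(1)$.

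*Many vertices lie in light cells.* Take a uniform vertex $y=(x,t,p)$ and an independent uniform triple $(v,v',v'')$. The distribution of the triple is invariant under permutations, and each of its directions is uniform. Let $\pi$ be the probability that $y$ lies in a cell that is heavy for $A_v(x)$.

With probability at least $3\pi-2$, each of the strands $A_v(x),A_{v'}(x),A_{v''}(x)$ has a heavy cell containing $y$. These three cells are nested. The largest belongs to the list $\Lambda$ of one strand and to the lists $\Lambda^+$ of the other two. By Lemma 4 and symmetry, this has probability $o(1)$. Thus $\pi\le0.7$.

Call a scenario vertex $y_{A,t}$ *light* if its cell is light for $A$. A uniform vertex of a random scenario, together with its strand, has the same distribution as $(y,A_v(x))$. The expected number of light vertices is therefore at least $0.3Bk$.

*Few light vertices share a cell with their own strand.* Fix a bundle and a strand $A$ in it. For a cell $I$, define
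$$\phi_{I,t}(p)=\Pr_{x\in A}[(x,t,p)\in I],\qquad \mu_{I,t}=\mathbb E_p[\phi_{I,t}(p)].$$
We have $\mathbb E_p[\phi_{I,t}^2]\le\mu_{I,t}$, $\sum_I\mu_{I,t}=1$ and $\sum_t\mu_{I,t}=k\nu_A(I)$. For $t\ne t'$, the independence of the items and the eigenvalue bound give
$$\begin{aligned}\Pr[y_{A,t},y_{A,t'}\in I]&=\mathbb E\big[\phi_{I,t}(p_{A,t})\,\phi_{I,t'}(p_{A,t'})\big]\\&\le\mu_{I,t}\mu_{I,t'}+100^{-|t-t'|}\sqrt{\mu_{I,t}\mu_{I,t'}} .\end{aligned}$$
Sum this over all $t\neq t'$ and all cells that are light for $A$. Since $\sum_I\sqrt{\mu_{I,t}\mu_{I,t'}}\le1$, the sum is at most
$$k^2\sum_{I\text{ light}}\nu_A(I)^2+\frac{2k}{99}\le\frac{k}{100}+\frac{2k}{99}\le0.04k .$$
So, in expectation, at least $0.26Bk$ scenario vertices are the only vertex of their strand in their cell.

*Long edges.* At most $2B$ scenario vertices are the last scenario vertex in their cell. Every other vertex is followed, in the induced tour, by a vertex of the same cell. The expected number of tour edges between different strands is thus at least $0.26Bk-2B\ge Bk/4$.

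Two vertices of different strands have independent uniform positions in $M$. Their distance is less than $k$ with probability at most $\Delta^k/\Delta^{2k}$. The expected number of such close pairs is at most $(Bk)^2\Delta^{-k}\le Bk/20$. In expectation, at least $Bk/5$ edges of length $k$ remain. □

**Theorem 2.** *For every $\gamma>0$ there is a $c>0$ such that a priori TSP in the scenario model has no randomized polynomial-time $c\log n$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{O(\log^{1+\gamma}N)})$. This holds even with at most $n^2$ scenarios, each of size $O(\log^8n)$, and with integer distances of size $O(\log n)$.*

*Proof.* We may assume $\gamma\le1$. Draw $n^2$ independent random scenarios and give each probability $1/n^2$, merging repetitions. Each has size $Bk=O(\log^8 n)$. The construction takes time $2^{O(k)}$.

Every induced tour has length in $[0,Bk^2]$. By Hoeffding's inequality, the value of a fixed tour differs from its expected length by more than $Bk$ with probability at most $2\exp(-2n^2/k^2)$. There are at most $n!$ tours and $n\ge2^k$. So, with probability $1-o(1)$, no tour deviates by this much. Lemmas 5 and 6 then give
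$$\mathrm{OPT}\le4qBk\ \text{ for a yes-system},\qquad \mathrm{OPT}\ge Bk^2/6\ \text{ for a no-system}.\tag{2}$$

Let $c=1/(7500\,q\log\Delta)$, so that $c\log n\le k/(2500q)$. Run an algorithm with expected ratio $c\log n$, and accept if its tour has value less than $Bk^2/6$. In the first case of (2), Markov's inequality shows that we accept with probability at least $0.99$. In the second case we reject.

Together with Theorem 1, this decides 3SAT with success probability at least $0.6$ in time $2^{O(\log^{1+\gamma}N)}$. Repetition reduces the error. □

The algorithm of [4] matches this bound up to a constant factor. Theorem 2 also holds for the path version of the problem, since omitting the closing edge changes every length by at most $k$.

## 4 Small Scenarios

We turn to instances with $|S_j|\le s$ for a fixed $s$. For $s\ge2$, let
$$\rho_s=\frac{\lfloor s^2/4\rfloor}{s-1}.$$
This equals $(s+1)/4$ for odd $s$ and $(s+1)/4+1/(4s-4)$ for even $s$, so it is nondecreasing. In [1], a random tour is noted to have a guarantee that equals $4/3$ for $s=4$ and grows like $s/2$. We first sharpen this for larger $s$.

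**Theorem 3.** *A uniformly random tour is a $\rho_s$-approximation when $|S_j|\le s$ for all $j$. For fixed $s$, this ratio can be achieved deterministically in polynomial time.*

*Proof.* Consider a scenario with $i\ge2$ vertices and optimal tour length $T$. Let $D$ be the sum of the distances over its unordered pairs. A random tour has expected length $2D/(i-1)$ on this scenario.

Lay out the optimal tour on a circle of circumference $T$. If the shorter arc between two vertices has length $a$, their distance is at most $a$, and a random line through the center separates them with probability $2a/T$. Every line separates at most $\lfloor i^2/4\rfloor$ pairs. Hence $D\le\lfloor i^2/4\rfloor T/2$, and the expected length is at most $\rho_iT\le\rho_sT$. Every tour pays at least $T$ on this scenario, which proves the ratio.

To derandomize, fix the order from left to right by conditional expectations. Each of these is computed by enumerating at most $s!$ orders per scenario. □

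For the lower bound, we use the theorem of Guruswami et al. on ordering problems. It was already used in [1], and we need its version for general payoffs. An instance is a weighted list of $s$-tuples of distinct variables. A linear order of the variables induces a permutation on each tuple, and its payoff is the weighted average of the payoffs of these permutations.

**Theorem 4 ([16]).** *Fix $s$, $\varepsilon>0$ and a payoff function from the permutations of $\{1,\dots,s\}$ to $[0,1]$, with maximum $\tau_{\max}$ and mean $\tau_{\rm av}$. Under UGC, it is NP-hard to distinguish instances in which some order has payoff at least $\tau_{\max}-\varepsilon$ from instances in which every order has payoff at most $\tau_{\rm av}+\varepsilon$.*

Let $\delta(i,j)=\min\{|i-j|,s-|i-j|\}$ be the metric of the cycle on $s$ vertices. We want every scenario to carry this metric, while the positions of its points look independent. The next lemma achieves this by the classical deletion method for hypergraphs of large girth [17].

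**Lemma 7.** *Let $s\ge4$ and $\eta>0$. For all sufficiently large $a$, there are an integer-valued metric $d_U$ on a set $U$ of $a$ points and a list $\mathcal T$ of $s$-tuples of points such that:*

*(a) $d_U(p_i,p_j)=\delta(i,j)$ for all $(p_1,\dots,p_s)\in\mathcal T$ and all $i,j$;*

*(b) for all $U_1,\dots,U_s\subseteq U$, the fraction of $\mathcal T$ in $U_1\times\dots\times U_s$ differs from $\prod_i(|U_i|/a)$ by at most $\eta$.*

*Proof.* Let $C=\lceil4s/\eta^2\rceil$, and draw $Ca$ independent uniform tuples. By Hoeffding's inequality, (b) holds with error $\eta/2$ except with probability at most $2^{sa+1}e^{-2sa}=o(1)$.

Form the bipartite incidence multigraph of tuples and points, with one edge for each entry of a tuple. The expected number of its cycles of length $2j$ is at most $(Cs^2)^j$, where parallel edges count as cycles of length 2. With probability $1-o(1)$, there are at most $\sqrt a$ cycles of length at most $2s$. Delete one tuple from each. For large $a$, property (b) holds for the remaining list.

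Join the points of each remaining tuple by a cycle of unit edges, in the order of the tuple. Let $d_U$ be the shortest-path distance in the union of these cycles, truncated at $s$. Suppose that (a) fails for some tuple. Then two of its points are joined by a path of fewer than $s/2$ edges that all come from other tuples. This gives a cycle of length at most $s+2\le 2s$ in the incidence graph, a contradiction. □

**Theorem 5.** *Let $s\ge4$ be fixed. Under UGC, it is NP-hard to approximate a priori TSP with $|S_j|\le s$ within any constant factor smaller than $\rho_s$. In particular, the threshold for scenarios of size four is $4/3$.*

*Proof.* For a permutation of $\{1,\dots,s\}$, let $\ell$ be the length of the corresponding closed tour under $\delta$. Then $s\le\ell\le s^2$, and the minimum $s$ is attained. Since $\sum_j\delta(i,j)=\lfloor s^2/4\rfloor$ for every $i$, the mean of $\ell$ is $s\rho_s$.

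Apply Theorem 4 with payoff $1-\ell/s^2$. For every $\varepsilon>0$, it is hard to distinguish the following cases for an ordering instance with variable set $Z$:

1. some order has average length at most $s+\varepsilon$;
2. every order has average length at least $s\rho_s-\varepsilon$.

Choose an integer $J$ and then $\eta>0$ such that $s^2(s^2/J+(sJ)^s\eta)\le\varepsilon$. Take $U$ and $\mathcal T$ from Lemma 7, with $|U|$ a multiple of $J$. They have constant size.

Let $V=Z\times U$. Distinct vertices $(z,p)$ and $(z',p')$ get distance $\max\{1,d_U(p,p')\}$. For each constraint $(z_1,\dots,z_s)$ and each $(p_1,\dots,p_s)\in\mathcal T$, create the scenario $\{(z_1,p_1),\dots,(z_s,p_s)\}$. Its probability is the normalized weight of the constraint divided by $|\mathcal T|$. By (a), its cost is the value of $\ell$ on the order in which its vertices are visited.

In the first case, sort $V$ by the good order of $Z$. This gives $\mathrm{OPT}\le s+\varepsilon$.

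In the second case, fix any linear order of $V$. Choose an independent uniform point $p(z)\in U$ for each variable, and order $Z$ by the positions of the vertices $(z,p(z))$. Every outcome has average length at least $s\rho_s-\varepsilon$. We compare this experiment with the scenarios, one constraint $(z_1,\dots,z_s)$ at a time.

Cut the order of $V$ after every $(|U|/J)$-th vertex of each set $\{z_i\}\times U$. These $s$ sets are then covered by at most $sJ$ intervals, each containing at most a fraction $1/J$ of each set. With independent points, two of the $s$ chosen vertices fall in the same interval with probability at most $s^2/J$.

Now consider an assignment of distinct intervals to the $s$ vertices. It determines $\ell$, and it corresponds to a product set in $U^s$. By (b), its probability changes by at most $\eta$ when we use a uniform tuple from $\mathcal T$ instead of independent points. There are at most $(sJ)^s$ such assignments. The expected length therefore decreases by at most $s^2(s^2/J+(sJ)^s\eta)\le\varepsilon$.

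Averaging over the constraints gives $\mathrm{OPT}\ge s\rho_s-2\varepsilon$. The ratio between the two cases tends to $\rho_s$ as $\varepsilon\to0$. □

## 5 A Consequence for Minimum Spanning Tree Problems

In Probabilistic MST under Closest Ancestor, we choose a spanning tree whose root belongs to every scenario. In a scenario, every other active vertex pays the distance to its closest active ancestor. By [1, Theorem 11 of the conference version], an $\alpha$-approximation for this problem gives a $2\alpha$-approximation for rooted *a priori* TSP, and conversely. The problem therefore has a randomized $O(\log n)$-approximation.

**Corollary 1.** *For every $\gamma>0$ there is a $c>0$ such that metric Probabilistic MST under Closest Ancestor in the scenario model has no randomized polynomial-time $c\log n$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{O(\log^{1+\gamma}N)})$.*

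*Proof.* In the instances of Theorem 2, add a root at distance $k$ from all vertices and include it in every scenario. Every induced tour becomes longer by an amount between $0$ and $2k$. The gap in (2) remains $\Omega(\log n)$, and passing to trees loses a factor of at most 2. □

## 6 Conclusion

Unless NP has randomized quasi-polynomial-time algorithms, the best ratio of a randomized polynomial-time algorithm for *a priori* TSP in the scenario model is $\Theta(\log n)$. Under UGC, the threshold for scenarios of fixed size $s$ is $\rho_s$. In both cases, the bound is matched by an algorithm that does not look at the scenarios.

The reduction behind Theorem 2 is randomized and slightly superpolynomial, so we do not obtain the $\Omega(\log n)$ bound from P ≠ NP alone. Whether that is possible remains a question. Our scenarios also overlap heavily, and the construction says nothing about the laminar instances raised in [1].
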